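\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}

\title{Distributed Principal Component Analysis\\ without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bit-efficient methods for the leading eigenvector of a distributed covariance matrix start either from a random vector or from a local eigenvector of random data. We ask what the problem costs when nothing is random. For $n$ nodes, dimension $d$ and spectral ratio $R=\lambda_1/\lambda_2$, we find a sharp threshold at $R=n$. Above it, a local eigenvector is a valid starting point and the number of bits is linear in $d$. Below it, every deterministic protocol needs a number of bits quadratic in $d$, however many rounds it uses. For $2\le R\le\min\{n,d^{2/3}\}/\operatorname{polylog}d$, we show that the deterministic complexity is $\tilde\Theta(nd^2/R^{3/2})$. This is a factor $\sqrt R$ below the cost of covariance sketching.
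\end{abstract}

\section{Introduction}

When the rows of a data matrix are spread over $n$ machines, its first principal component can be found with far less communication than it takes to collect the data~\cite{KVW,BWZ,GSS}. Alimisis, Davies, Vandereycken and Alistarh~\cite{ADVA} measured this communication in bits, for a quantized form of Riemannian gradient descent on the sphere.

Their quantizer is deterministic, and so is their iteration. Probability enters only through the starting point, for which they offer two choices. One is a uniformly random vector. The other is a \emph{warm start}, the leading eigenvector of one node's matrix, which they justify for i.i.d.\ data with a large eigengap. Either choice fails with some probability $p$.

This leads to a simple question: \emph{can the starting point be found without any randomness, in the algorithm or in the data, and at what price?} There is some reason for hope. The local matrices are positive semidefinite and cannot cancel, so a large eigenvalue of their sum is partly visible at some node. The problem should therefore get easier as the spectral ratio $R=\lambda_1/\lambda_2$ grows.

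\paragraph{Contribution.}
We locate the ratio at which randomness stops being necessary for communication linear in $d$. If $R>n$, the node with the largest local eigenvalue holds a valid starting point on every input (Proposition~\ref{prop:warm}). No protocol can extend this range: for each fixed $1<R<n$, deterministic protocols need $\Omega(d^2)$ bits (Theorem~\ref{thm:threshold}). For randomized protocols the same theorem gives $\Omega(d\min\{\log(1/p),d\})$ bits.

Our main result is the cost below the threshold. We give a deterministic protocol with $\tilde\bigO(nd^2/R^{3/2}+nd)$ bits (Theorem~\ref{thm:upper}), and we prove that $\tilde\Omega(nd^2/R^{3/2})$ bits are necessary for $R\le\min\{n,d\}/\operatorname{polylog}d$ (Theorem~\ref{thm:lower}). Since a random start needs only $\tilde\bigO(nd)$ bits, randomness saves a factor of about $d$ when $R$ is constant.

The lower bound rests on a geometric fact. Given many sets of matrices, none of very small Gaussian measure, one can pick a matrix from each so that the stacked matrix has exactly one large singular value. The hard part is to keep the second singular value small. We do this by minimizing an entropy functional and using its second-order optimality conditions.

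\section{Setting and Related Work}

\paragraph{Setting.}
There are $n\ge2$ nodes, and node $i$ holds an arbitrary positive semidefinite matrix $A_i=M_i^TM_i\in\R^{d\times d}$. The sum $A=\sum_iA_i$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and leading unit eigenvector $v_1$. For $R>1$, an input is \emph{$R$-admissible} if
\[
1\le\lambda_1\le2\qquad\text{and}\qquad\lambda_1\ge R\lambda_2 .
\]
The first condition fixes the scale. A unit vector has \emph{accuracy} $\epsilon\in(0,1]$ if the tangent of its angle with the line $\R v_1$ is at most $\epsilon$.

Our protocols only use messages between a master and the other nodes. Our lower bounds hold in the stronger blackboard model. There, a $b$-bit protocol is a binary tree of depth at most $b$. At each internal vertex, one node announces a bit that is a Borel function of its input, and each leaf carries an output $\hat x$. Such a protocol can be run on any input, admissible or not, and the inputs that produce a given transcript form a product set. We write $B(n,d,R)$ for the least $b$ that gives accuracy $1$ on all $R$-admissible inputs.

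Throughout, $c$ and $C$ are positive absolute constants and logarithms are natural. The tilde hides powers of $\log(nd)$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

\paragraph{Related Work.}
The standard deterministic tool for this problem is Frequent Directions~\cite{GLPW}. Under a bound on $R$ alone it needs $\bigO(d^2/R)$ numbers per node (see~\cite{PX}), hence $\bigO(nd^2/R)$ in total. Huang et al.~\cite{HLZZ} showed that it is essentially optimal among deterministic protocols that approximate the whole covariance matrix. Their bound does not apply to the eigenvector, which turns out to be cheaper.

The closest lower bound is due to Price and Xun~\cite{PX}, who proved that mergeable summaries for the leading eigenvector need $\Omega(d^2/R^2)$ bits each. That argument covers randomized summaries, so it cannot extend to interactive protocols, where the power method is available. Our proof of Theorem~\ref{thm:threshold} uses a noisy version of their hard distribution. Kamath, Price and Woodruff~\cite{KPW} studied deterministic and high-confidence protocols for ``mostly'' set disjointness, which is an analogue of our problem for diagonal matrices. Diagonal inputs cannot give more than $\tilde\bigO(nd)$ bits. We know of no earlier lower bound superlinear in $d$ for interactive protocols with constant ratio and constant accuracy.

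\paragraph{Sources of the techniques.}
Step~3 uses the linear tilts of Eldan's stochastic localization~\cite{E13}. Spending entropy to control low-order moments is the idea behind the decompositions of~\cite{E20} and the clean protocols of~\cite{GSTW}. Our row scaling is in the spirit of Forster's transform~\cite{F}, and moving only in directions that are not blocked is familiar from discrepancy theory~\cite{LM}.

\section{Step 1: Finding a Starting Point Deterministically}

The proofs for this section are given in Appendix~\ref{app:upper}. A large Rayleigh quotient certifies a starting point, because every unit vector $x$ satisfies $x^TAx\le\lambda_1\langle x,v_1\rangle^2+\lambda_2$, and so
\begin{equation}\label{eq:cert}
\langle x,v_1\rangle^2\ge\frac{x^TAx}{\lambda_1}-\frac1R .
\end{equation}
From such a point one could run the method of~\cite{ADVA}. For $R\ge2$ it is simpler to use power iteration with rounding, analyzed as in~\cite{HP}.

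\begin{lemma}\label{lem:power}
Let $R\ge2$. If the master knows a unit vector $x$ with $|\langle x,v_1\rangle|\ge a$, then accuracy $\epsilon$ can be reached deterministically with $\bigO(nd\log^2\frac{n}{a\epsilon})$ bits.
\end{lemma}

\subsection{Above the threshold}

Some node has $\|A_i\|\ge\lambda_1/n$. When $R>n$, its leading eigenvector passes the test~\eqref{eq:cert}.

\begin{Proposition}\label{prop:warm}
If $R\ge(1+\eta)n$ with $0<\eta\le1$, then accuracy $\epsilon$ can be reached deterministically with $\bigO(nd\log^2\frac{n}{\eta\epsilon})$ bits.
\end{Proposition}

\subsection{Below the threshold}

We compress twice. Discarding small local eigenvalues saves a factor $R$ and leaves the spectral ratio almost intact. We then spend that ratio on a linear sketch, which saves another factor $\sqrt R$. The sketch uses a variant of erasure-robust frames~\cite{FM}.

\begin{lemma}\label{lem:frame}
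Let $c_0=1/4000$. For every $s\ge1$ there are unit vectors $\alpha_1,\dots,\alpha_r\in\R^s$, with $r=\bigO(s)$, such that the following holds. For any positive semidefinite $\Sigma,\Sigma'$ of trace one, some $t$ satisfies both $\alpha_t^T\Sigma\alpha_t\ge c_0/s$ and $\alpha_t^T\Sigma'\alpha_t\ge c_0/s$.
\end{lemma}

\paragraph{Algorithm.}
Let $s=\lfloor c_0\sqrt R/8\rfloor$. If $s=0$, then $R$ is bounded and the nodes send their rounded matrices. Otherwise, fix the vectors of Lemma~\ref{lem:frame} in advance and proceed as follows.

\noindent\rule[0.5ex]{\linewidth}{1pt}
\begin{enumerate}
\item Node $i$ forms a matrix $M_i'$ with one row $\sqrt\lambda\,w^T$ for each eigenpair $(\lambda,w)$ of $A_i$ with $\lambda\ge\frac1{2n}$.
\item It pads $M_i'$ with zero rows and columns and cuts it into $s\times s$ blocks.
\item For every block $X$ and every $t\le r$, it sends $\alpha_t^TX\alpha_t$, rounded to $\bigO(\log(nd))$ bits. If $M'$ is the stack of the $M_i'$, the master now has approximations $\tilde W_t$ of
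\[
W_t=(I\otimes\alpha_t)^TM'(I\otimes\alpha_t).
\]
\item The master picks the $t$ with the largest $\|\tilde W_t\|$, and a leading right singular vector $z$ of $\tilde W_t$.
\item It removes the padding from $z\otimes\alpha_t$, normalizes, and applies Lemma~\ref{lem:power}.
\end{enumerate}
\noindent\rule[0.5ex]{\linewidth}{1pt}

\begin{theorem}\label{thm:upper}
Let $2\le R\le d$. On every $R$-admissible input, the algorithm reaches accuracy $\epsilon$ with
\[
\bigO\left(\frac{nd^2}{R^{3/2}}\log(nd)+nd\log^2\frac{nd}{\epsilon}\right)
\]
bits in total.
\end{theorem}

\section{Step 2: The Threshold Is Sharp}

Proposition~\ref{prop:warm} stops working at $R=n$, and so does every other deterministic method of linear cost.

\begin{theorem}\label{thm:threshold}
Let $0<\eta\le\frac1{10}$, $1<R\le(1-\eta)n$ and $d\ge Cn/\eta^2$. Suppose that a public-coin $b$-bit protocol reaches accuracy $1$ with probability at least $1-p$ on every $R$-admissible input, where $0\le p\le\frac1{10}$. Then
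\[
b\ge c\,\frac{\eta^3d}{n}\,\min\left\{\log\frac1p,\ \eta^2d\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. We hide a noisy copy of one common vector among the Gaussian rows of each node. Reverse hypercontractivity shows that, on average, this cannot make a transcript much less likely.

Take $p=0$. For fixed $n$ and $R$, as $d\to\infty$, we obtain
\[
\boxed{\ B(n,d,R)=\bigO(d)\ \text{ if }R>n,\qquad B(n,d,R)=\Omega(d^2)\ \text{ if }1<R<n.\ }
\]
For fixed $n$ and $2\le R<n$, the dependence on $p$ is also tight up to logarithms. A random vector has $|\langle x,v_1\rangle|\ge c/\sqrt d$ with probability $3/4$. So one can apply Lemma~\ref{lem:power} with $\epsilon=1/10$ to $\bigO(\log(1/p))$ random vectors, and return an output whose line is within angle $1/5$ of a majority of the outputs.

\section{Step 3: Dependence on the Spectral Ratio}

We now show that the exponent $3/2$ is optimal. The proofs are in Appendix~\ref{app:lower}.

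Give each node a $k\times d$ matrix drawn from the standard Gaussian measure $\gamma$. After a short transcript, most nodes are only known to lie in sets $S_i$ with $\gamma(S_i)\ge e^{-\tau kd}$, where $\tau$ is small. We want to insert a common row direction $v$ without leaving these sets.

An example shows what can be hoped for. Split the columns into $1/\tau$ blocks and the nodes into $1/\tau$ groups, and let each group reveal its own block. A node can then follow $v$ only outside its block, and the missing pieces create secondary eigenvalues of relative size $\tau^2$. The Gaussian noise has relative size $k/d$. Ratio $R$ thus calls for $\tau\approx R^{-1/2}$ and $k\approx d/R$, which gives $\tau kd\approx d^2/R^{3/2}$ bits per node. We prove that arbitrary sets are no worse than this example, up to logarithms.

\subsection{An entropy functional}

Fix $L\ge1$ and $\tau=e^{-L}$, and define
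\[
\varphi(s)=\log s+\int_s^\infty e^{-Lt}\frac{dt}{t}+\tau s,
\qquad\text{so that}\qquad
\varphi'(s)=\tau+\int_0^Le^{-ts}\,dt .
\]
This function extends to a smooth concave function on $\R$.

For a compact set $S\subset\R^{k\times d}$, let $\cP(S)$ be the set of probability measures on $S$, with the weak topology. For $X\sim\nu$, put $Y=X-\E X$, and define the following operators on $\R^{k\times d}$:
\[
\Gamma=\E[Y\otimes Y],\qquad
\cT(\theta)=\E[\langle\theta,Y\rangle\,Y\otimes Y],\qquad
Q=e^{-L\Gamma}.
\]
One may think of $Q$ as a soft projection onto the directions of low variance, in which the mean of $\nu$ is hard to move. For $y,y'\in\R^k$, define the $d\times d$ matrix $Q_{yy'}$ by $x^TQ_{yy'}z=\langle yx^T,Q(y'z^T)\rangle$.

With $h$ denoting differential entropy, our functional is
\[
F(\nu)=\frac{kd}2\log(2\pi e)-h(\nu)+\frac12\tr\varphi(\Gamma).
\]
For small $\theta\in\R^{k\times d}$, the tilt $\nu^\theta=(1+\langle\theta,Y\rangle)\nu$ belongs to $\cP(S)$. We call $\nu$ \emph{stable} if $F(\nu)<\infty$ and $F''_\nu(\theta):=\frac{d^2}{dt^2}F(\nu^{t\theta})|_{t=0}\ge0$ for all $\theta$.

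\begin{lemma}\label{lem:stable}
If $F(\nu)<\infty$, then $F''_\nu(\theta)\le\langle\theta,\Gamma Q\theta\rangle$. If $\nu$ is stable, then $\Gamma\preceq I$ and $\|\cT(\theta)\|_F\le3\|\theta\|_F$ for all $\theta$.
\end{lemma}

Minimizing $F$ over measures and row scalings spreads the blocked directions evenly over the rows. This property holds for all stable near-minimizers, which lets us move the measure later.

\begin{lemma}\label{lem:regular}
Let $S\subset\R^{k\times d}$ be compact, with $\gamma(S)\ge e^{-\tau kd}$. There exist $a\in\operatorname{conv}S$, an invertible $T\in\R^{k\times k}$, a unit vector $u\in\R^k$, and a stable mean-zero measure $\mu$ on $\tilde S=T(S-a)$ such that:
\begin{enumerate}
\item[(i)] $\|T^{-1}\|\le1$ and $\|T^{-1}u\|\ge1/e$;
\item[(ii)] the excess $\cE(\nu):=F(\nu)-F(\mu)$ is nonnegative on $\cP(\tilde S)$;
\item[(iii)] if $\nu\in\cP(\tilde S)$ is stable and $\cE(\nu)\le\tau d$, then $\tr Q_{yy}\le24L\tau d\,\|y\|^2$ for all $y\in\R^k$.
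\end{enumerate}
\end{lemma}

\subsection{Planting a single spike}

\begin{Proposition}\label{prop:plant}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $d\ge3$, $k\ge\tau^2d$ and $0<\kappa\le c_1/(L^2\log d)$. Let $(\tilde S_j,u_j)$ be finitely many pairs produced by Lemma~\ref{lem:regular}, with weights $\beta_j\ge0$ summing to one. Let $U\subseteq\R^d$ be a subspace of dimension at least $d/2$.

Then there are a vector $v\in U$ with $\|v\|^2=\kappa d$ and measures $\omega_j$ on $\tilde S_j$, of mass $|\omega_j|\le\beta_j$, such that
\[
\sum_j|\omega_j|\ge\frac58,\qquad
\sum_j\int(X-u_jv^T)^T(X-u_jv^T)\,d\omega_j(X)\preceq6kI .
\]
\end{Proposition}

A Gaussian matrix has $\E X^TX=kI$. So the sets can carry a spike of squared length $\kappa d$ while the remainder stays at the Gaussian level. Taking $U$ orthogonal to the output of the protocol leads to the main result.

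\begin{theorem}\label{thm:lower}
If $1<R\le c\min\{n,d\}/\log^4d$, then
\[
B(n,d,R)\ge\frac{c\,nd^2}{R^{3/2}\log^{11/2}d}.
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives
\[
\boxed{\ B(n,d,R)=\tilde\Theta\!\left(\frac{nd^2}{R^{3/2}}\right)\qquad\text{for }\ 2\le R\le\frac{c\min\{n,d^{2/3}\}}{\log^4d}.\ }
\]

\section{Discussion and Future Work}

For $R<n$, a protocol of linear cost has to take randomness from its coins or assume something about the data. The two initializations of~\cite{ADVA} are instances of these two options. Our hard inputs are worst-case, so they do not conflict with the guarantee of~\cite{ADVA} for i.i.d.\ data.

Two cases near the threshold remain open. First, we do not know the complexity at exactly $R=n$. Second, when $R$ is below $n$ by only a constant or polylogarithmic factor and $d$ is large, our bounds are $\Omega(d^2/n)$ and $\tilde\bigO(d^2/\sqrt n)$. Closing this gap by our method would require removing the logarithms from both Proposition~\ref{prop:plant} and the final sampling step. It would also be interesting to find the corresponding threshold and exponent for several principal components.

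\appendix

\section{Analysis of the Deterministic Protocols}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $\zeta=a\epsilon/20$. The master broadcasts its vector with Euclidean error at most $\zeta$, and all nodes normalize it. The resulting angle $\vartheta$ with $\R v_1$ satisfies $\cos\vartheta\ge a/2$.

In each round, with current iterate $x$, node $i$ sends $A_ix$ with error at most $\zeta/(2n)$. The master broadcasts the sum with error at most $\zeta/2$, and all nodes normalize. All these vectors have norm at most $3$, so rounding to a net costs $\bigO(nd\log(n/\zeta))$ bits per round. As long as $\cos\vartheta\ge a/2$, the next angle satisfies
\[
\tan\vartheta^+\le\frac{\lambda_2\sin\vartheta+\zeta}{\lambda_1\cos\vartheta-\zeta}
\le\frac{\frac12\tan\vartheta+\epsilon/10}{9/10}\le\frac23\max\{\tan\vartheta,\epsilon\}.
\]
This preserves $\cos\vartheta\ge a/2$, and $\bigO(\log\frac2{a\epsilon})$ rounds suffice.
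\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
Each node reports $\|A_i\|$, rounded down to a multiple of $\eta/(4n)$. A node with the largest report becomes the master. Its leading eigenvector $x$ has $x^TAx\ge\lambda_1/n-\eta/(4n)$, so by~\eqref{eq:cert},
\[
\langle x,v_1\rangle^2\ge\frac1n-\frac\eta{4n}-\frac1{(1+\eta)n}\ge\frac\eta{4n}.
\]
Now apply Lemma~\ref{lem:power}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
For a unit vector $w$, the slab $\{g:|\langle g,w\rangle|\le0.1\}$ has Gaussian measure below $0.08$. The set $\{g:\|g\|^2>20s\}$ has measure at most $0.05$. Together these sets form a class of VC dimension $\bigO(s)$. By uniform convergence~\cite{V}, there are nonzero $g_1,\dots,g_r$, with $r=\bigO(s)$, such that each set in the class contains at most $0.1r$ of them. Put $\alpha_t=g_t/\|g_t\|$. For every unit $w$, all but $0.2r$ indices satisfy $\langle\alpha_t,w\rangle^2\ge1/(2000s)$.

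Let $H=\{t:\alpha_t^T\Sigma\alpha_t<c_0/s\}$, and suppose that $|H|\ge r/2$. Then every unit $w$ has
\[
\sum_{t\in H}\langle\alpha_t,w\rangle^2\ge\frac{0.6|H|}{2000s}>\frac{c_0|H|}{s}.
\]
Averaging over the eigenvectors of $\Sigma$, with the eigenvalues as weights, contradicts the definition of $H$. Hence $|H|<r/2$. The same holds for $\Sigma'$, so some index works for both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $s=0$, each node sends $A_i$ with operator norm error at most $1/(8n)$. The leading eigenvector $x$ of the sum has $x^TAx\ge\lambda_1-1/4$, so $\langle x,v_1\rangle^2\ge1/4$ by~\eqref{eq:cert}, and Lemma~\ref{lem:power} applies.

Let $s\ge1$. Ignoring the padding, we have $A-\frac12I\preceq M'^TM'\preceq A$. The two largest singular values of $M'$ therefore satisfy $\sigma_1^2\ge\lambda_1/2$ and $\sigma_2^2\le\lambda_1/R$. If a unit vector $w$ is cut into pieces $w_j\in\R^s$, then
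\[
\|(I\otimes\alpha_t)^Tw\|^2=\alpha_t^T\Big(\sum_jw_jw_j^T\Big)\alpha_t ,
\]
and the middle matrix has trace one. Apply Lemma~\ref{lem:frame} to the two matrices that arise from the leading left and right singular vectors of $M'$. Since $I\otimes\alpha_t$ is an isometry, some $t$ satisfies
\[
\|W_t\|\ge\frac{c_0}{s}\sigma_1-\sigma_2\ge\left(\frac8{\sqrt2}-1\right)\sqrt{\frac{\lambda_1}R}\ge4\sqrt{\frac{\lambda_1}R}.
\]
With $\bigO(\log(nd))$ bits per entry we can ensure $\|\tilde W_t-W_t\|\le R^{-1/2}$ for all $t$. The pair $(t,z)$ chosen by the master then has
\[
\|M'(z\otimes\alpha_t)\|\ge\|W_tz\|\ge2\sqrt{\lambda_1/R}.
\]
Removing the padding and normalizing can only increase the left side. The resulting vector $x$ has $x^TAx\ge4\lambda_1/R$, so $\langle x,v_1\rangle^2\ge3/R$ by~\eqref{eq:cert}.

Before padding, $M'$ has at most $2n\tr A\le4n(1+d/R)\le8nd/R$ rows. The number of blocks is thus at most $(n+8nd/(Rs))\cdot2d/s$. Each block costs $\bigO(s)$ numbers, which gives $\bigO(nd+nd^2/R^{3/2})$ numbers in total. Lemma~\ref{lem:power} accounts for the remaining bits.
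\end{proof}

\section{The Lower Bound at the Threshold}\label{app:threshold}

Let $v,g$ be independent standard Gaussian vectors in $\R^d$, and write $U_\rho f(v)=\E_gf(\rho v+\sqrt{1-\rho^2}\,g)$. Borell's reverse hypercontractive inequality~\cite{B} gives $\E\log U_\rho f\ge\frac1q\log\E f^q$ for $f\ge0$ and $q=1-\rho^2$. If $\E f=1$, then $\log\E f^q\ge(q-1)\E[f\log f]$ by Jensen's inequality. Hence
\begin{equation}\label{eq:borell}
-\E\log U_\rho f\le\frac{\E[f\log f]}{1-\rho^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Set
\[
\xi=\eta/40,\qquad k=\lfloor\xi^2d/n\rfloor\ge1,\qquad\rho^2=1-\eta/4,\qquad\Lambda=1+(n-1)\rho^2\in[n\rho^2,n].
\]
Under $P_0$, the matrices $M_i\in\R^{k\times d}$ are independent with law $\gamma$. Under $P_v$, each node independently replaces one uniformly chosen row by $\rho v+\sqrt{1-\rho^2}\,g_i$, with fresh Gaussian $g_i$. Under $P_1$, we draw a standard Gaussian $v$ and then use $P_v$. In all cases the inputs are $A_i=\frac3{2\Lambda d}M_i^TM_i$.

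\emph{The planted input is admissible.}
Work under $P_1$, and condition on the positions of the planted rows. The stacked matrix can be written as $M=\Sigma^{1/2}G$, with $G$ a standard Gaussian $nk\times d$ matrix. Here $\Sigma$ has the eigenvalue $\Lambda$ on the normalized indicator $u$ of the planted rows, and its other eigenvalues are at most $1$. Also $M^Tu=\rho\sqrt n\,v+\sqrt{1-\rho^2}\,g$, with $g$ standard Gaussian and independent of $v$. Let $\hat v=v/\|v\|$.

By Gaussian concentration~\cite{V}, outside an event of probability $Ce^{-c\eta^2d}$, all singular values of $G$ lie within $2\xi\sqrt d$ of $\sqrt d$, and $u^TM\hat v\ge(1-2\xi)\rho\sqrt{nd}$. In that case $\lambda_1\in[1,2]$ and
\[
\frac{\lambda_1}{\lambda_2}\ge n\rho^2(1-8\xi)\ge(1-\eta)n,\qquad
\frac{\hat v^TA\hat v}{\lambda_1}\ge\rho^2(1-8\xi)\ge0.95 .
\]
Since $\lambda_2/\lambda_1\le5/9$, the angle $\vartheta$ between $\hat v$ and $\R v_1$ has $\frac49\sin^2\vartheta\le0.05$, so $\vartheta\le\pi/6$. A correct output therefore has $|\langle\hat x,\hat v\rangle|\ge\cos(5\pi/12)>1/4$. By averaging, we can fix the coins so that
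\[
P_1\big(|\langle\hat x,\hat v\rangle|\le1/4\big)\le p':=p+Ce^{-c\eta^2d}\le1/8 .
\]

\emph{Comparing transcripts.}
Let $\Pi$ be the transcript. Consider the law of $(v,\Pi)$ in which $v$ is Gaussian and $\Pi$ is drawn independently under $P_0$. Its relative entropy with respect to the law of $(v,\Pi)$ under $P_1$ is
\[
\mathrm{KL}=\E_{\Pi\sim P_0}\E_v\log\frac{P_0(\Pi)}{P_v(\Pi)} .
\]
Under the independent law, the event $|\langle\hat x,\hat v\rangle|\le1/4$ has probability at least $1-16/d\ge1/2$. Data processing gives
\[
\mathrm{KL}\ge\tfrac12\log(1/p')-\log2\ge\tfrac16\log(1/p').
\]

For an upper bound, let $S\subseteq\R^{k\times d}$ have positive measure. Let $f_j$ be the density of row $j$ under $\gamma(\cdot\mid S)$, relative to the standard Gaussian. The rows are independent under $\gamma$, so $\sum_j\E[f_j\log f_j]\le\log(1/\gamma(S))$. Moreover, $P_v(M_i\in S)=\gamma(S)\cdot\frac1k\sum_jU_\rho f_j(v)$. By concavity of the logarithm and~\eqref{eq:borell},
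\[
\E_v\log\frac{\gamma(S)}{P_v(M_i\in S)}\le\frac4{\eta k}\log\frac1{\gamma(S)} .
\]
Each transcript corresponds to a product set, and both $P_0$ and $P_v$ are product measures. Summing over the nodes, we get
\[
\mathrm{KL}\le\frac4{\eta k}\,\E_{\Pi\sim P_0}\log\frac1{P_0(\Pi)}\le\frac{4b}{\eta k}.
\]
Thus $b\ge\frac{\eta k}{24}\log(1/p')$, which proves the theorem.
\end{proof}

\section{The Lower Bound for General Ratios}\label{app:lower}

We write $f[s,s']$ for the divided difference of $f$, with $f[s,s]=f'(s)$. Let $\Gamma$ be symmetric with eigenvalues $s_\alpha$. In its eigenbasis, the derivative of $f(\Gamma)$ in a direction $H$ has entries $f[s_\alpha,s_\beta]H_{\alpha\beta}$. We also use the inequality between the logarithmic and arithmetic means:
\begin{equation}\label{eq:logmean}
\exp[s,s']\le\tfrac12(e^s+e^{s'}).
\end{equation}

The functional $F$ is translation invariant, and it is lower semicontinuous on the compact metrizable space $\cP(S)$. It is nonnegative, because $\varphi\ge\log$ and Gaussians maximize entropy for a given covariance. Since $\varphi'(1)=1$ and $\varphi(1)\le2\tau$, concavity gives $\varphi(s)\le s-1+2\tau$. Consequently,
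\begin{equation}\label{eq:Fbound}
0\le F(\nu)\le\mathrm{KL}(\nu\,\|\,\gamma)+\tau kd .
\end{equation}

\subsection{Stable measures}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\phi=\langle\theta,Y\rangle$, and let $f$ be the Lebesgue density of $\nu$. Then
\begin{equation}\label{eq:entropy}
-h(\nu^{t\theta})=-h(\nu)+t\,\E[\phi\log f]+\E[(1+t\phi)\log(1+t\phi)],
\end{equation}
whose second derivative at $0$ is $\E\phi^2=\langle\theta,\Gamma\theta\rangle$. The covariance of $\nu^{t\theta}$ is $\Gamma+t\cT(\theta)-t^2\,\Gamma\theta\otimes\Gamma\theta$. Using $s-s^2\varphi'(s)=s(e^{-Ls}-\tau s)$, we obtain
\[
F''_\nu(\theta)=\langle\theta,\Gamma(Q-\tau\Gamma)\theta\rangle+\frac12\sum_{\alpha,\beta}\varphi'[s_\alpha,s_\beta]\,\cT(\theta)_{\alpha\beta}^2 .
\]
The last sum is nonpositive, which proves the first claim.

If $\nu$ is stable, taking $\theta$ to be an eigenvector gives $s_\alpha(e^{-Ls_\alpha}-\tau s_\alpha)\ge0$. Since $\tau=e^{-L}$, this forces $s_\alpha\le1$. For $s\in[0,1]$ we have $-\varphi''(s)\ge\int_0^1te^{-t}dt>1/4$. Stability then gives $\frac18\|\cT(\theta)\|_F^2\le\langle\theta,\Gamma Q\theta\rangle\le\|\theta\|_F^2$.
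\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Write $T\nu$ for the law of $TX$. Minimize
\[
F(T\nu)+2\tau d\log|\det T|
\]
over $\nu\in\cP(S)$ and over matrices $T$ whose singular values are all at least $1$. By~\eqref{eq:Fbound}, the value at $T=I$ and $\nu=\gamma(\cdot\mid S)$ is at most $2\tau kd$. Since $F\ge0$, only the compact set of $T$ with $\log|\det T|\le k$ matters. The objective is lower semicontinuous, so a minimizer $(T,\nu_0)$ exists, and some singular value of $T$ is at most $e$. This gives (i).

Let $a$ be the mean of $\nu_0$, and let $\mu$ be the law of $T(X-a)$ for $X\sim\nu_0$. Then $\mu$ minimizes $F$ on $\cP(\tilde S)$. This gives (ii) and the stability of $\mu$.

For (iii), we may assume $\|y\|=1$. Let $P$ be the orthogonal projection $X\mapsto yy^TX$, which has rank $d$. Let $\nu_t$ be the image of $\nu$ under $e^{tP}$. It has covariance $\Gamma_t=e^{tP}\Gamma e^{tP}$ and entropy $h(\nu)+td$. For $t\ge0$, the scaling $e^{tyy^T}T$ is allowed in the minimization, so
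\begin{equation}\label{eq:scale}
F(\nu_t)\ge F(\mu)-2\tau d\,t .
\end{equation}
Put $q(t)=\tr(Pe^{-L\Gamma_t})$, so that $q(0)=\tr Q_{yy}$. For $0\le t\le t_1:=1/(8L)$, Lemma~\ref{lem:stable} gives $\Gamma_t\preceq2I$. Hence
\[
\frac{d}{dt}F(\nu_t)=-d+\tr\big(P\Gamma_t\varphi'(\Gamma_t)\big)=-q(t)+\tau\tr(P\Gamma_t)\le-q(t)+2\tau d .
\]
Let $g(s)=e^{-Ls}$, and work in an eigenbasis of $\Gamma_t$. By~\eqref{eq:logmean} and $P^2=P$,
\[
q'(t)=\sum_{\alpha,\beta}P_{\alpha\beta}^2(s_\alpha+s_\beta)\,g[s_\alpha,s_\beta]
\ge-4L\sum_{\alpha,\beta}P_{\alpha\beta}^2\,\frac{g(s_\alpha)+g(s_\beta)}2=-4Lq(t).
\]
So $q(t)\ge q(0)/2$ on $[0,t_1]$. Integrating and using~\eqref{eq:scale}, we get
\[
-2\tau d\,t_1\le\cE(\nu)-t_1q(0)/2+2\tau d\,t_1 .
\]
Therefore $q(0)\le16L\,\cE(\nu)+8\tau d\le24L\tau d$.
\end{proof}

\subsection{The variational problem}

\begin{proof}[Proof of Proposition~\ref{prop:plant}]
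Let $\ell=\log d$. A \emph{configuration} consists of a vector $v\in U$ with $\|v\|^2\le\kappa d$ and, for each $j$, a measure $\pi_j$ on $\cP(\tilde S_j)$ of mass at most $\beta_j$. We write $\int\cdot\,d\pi$ for $\sum_j\int\cdot\,d\pi_j(\nu)$, and $|\pi|\le1$ for the total mass. Inside such an integral, $u$ and $\cE$ are those of the index $j$, while $\E$, $Y$, $\Gamma$, $\cT$ and $Q$ refer to $\nu$. Define
\[
N=\E X-uv^T,\qquad
D=\int\E\big[(X-uv^T)^T(X-uv^T)\big]\,d\pi=\int\big(N^TN+\E[Y^TY]\big)\,d\pi .
\]
Let $\Psi(D)=\frac1\ell\log\tr e^{\ell D/k}$. This function is monotone in $D$ and satisfies $\|D\|/k\le\Psi(D)\le\|D\|/k+1$. We minimize
\[
\cJ=\int\left(\frac{\cE}{\tau d}-1\right)d\pi+\frac{\Psi(D)}{16}-\frac{\|v\|^2}{4\kappa d}.
\]
The configurations form a compact space in the weak topology, and $\cJ$ is lower semicontinuous. Fix a minimizer.

\emph{Size of the minimizer.}
Let $\mu_j$ be the measure from Lemma~\ref{lem:regular}. The configuration $v=0$, $\pi_j=\beta_j\delta_{\mu_j}$ has $D\preceq kI$ by Lemma~\ref{lem:stable}, so its value is at most $-7/8$. Since $\cE\ge0$, the minimizer satisfies $-\frac78\ge-|\pi|+\frac{\|D\|}{16k}-\frac14$. Therefore
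\begin{equation}\label{eq:size}
|\pi|\ge\frac58,\qquad\int N^TN\,d\pi\preceq D\preceq6kI .
\end{equation}
We take $\omega_j=\int\nu\,d\pi_j(\nu)$. It remains to prove that $\|v\|^2=\kappa d$.

\emph{Almost every $\nu$ is stable and has $\cE(\nu)\le\tau d$.}
If the set $\{\cE>\tau d\}$ had positive mass, deleting it would strictly decrease the first term of $\cJ$ without increasing $D$. So this set is null.

If $\nu$ has finite $F$ and is not stable, there are arbitrarily small rational $\theta$ with $F(\nu^\theta)+F(\nu^{-\theta})<2F(\nu)$. If such $\nu$ had positive mass, a single $\theta$ would work on a set of positive mass. On that set, split the mass of each $\nu$ equally between $\nu^\theta$ and $\nu^{-\theta}$. Their average is $\nu$, so $D$ is unchanged and $\cJ$ decreases. This is impossible. Lemmas~\ref{lem:stable} and~\ref{lem:regular}(iii) thus apply almost everywhere.

\emph{The perturbation.}
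Suppose that $\|v\|^2<\kappa d$. The positive semidefinite matrix $\bar Q=\int Q_{uu}\,d\pi$ has trace at most $24L\tau d$. Its compression to $U$ has at most $d/4$ eigenvalues above $96L\tau$. So there is a subspace $U'\subseteq U$, of dimension at least $d/4$, with
\begin{equation}\label{eq:light}
z^T\bar Qz\le96L\tau\|z\|^2\qquad\text{for all }z\in U'.
\end{equation}
Let $(z_l)$ be an orthonormal basis of $U'$. For each $\nu$, put
\[
G=\int_0^Le^{-t\Gamma}dt,\qquad\theta_l=G(uz_l^T),\qquad\Delta_l=Q(uz_l^T),\qquad\phi_l=\langle\theta_l,Y\rangle .
\]
Then $0\preceq G\preceq LI$ and $\Gamma G=I-Q$, so $\E[\phi_lY]=\Gamma\theta_l=uz_l^T-\Delta_l$.

The $l$-th perturbation replaces $v$ by $v+tz_l$ and every $\nu$ by $\nu^{t\theta_l}$. The sets $\tilde S_j$ are bounded, so this is a configuration for all small $|t|$. Moreover, $\cJ$ is smooth in $t$ by~\eqref{eq:entropy}, because $\E|\log f|$ is bounded on $\{\cE\le\tau d\}$. We denote derivatives at $t=0$ by primes. Minimality requires $\sum_l\cJ_l''\ge0$, and we show that this fails.

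\emph{The entropy term.}
The operators $G$, $\Gamma$ and $Q$ commute, and $G^2\Gamma\preceq LI$. Lemma~\ref{lem:stable} gives $F_\nu''(\theta_l)\le L\,z_l^TQ_{uu}z_l$. The first term of $\cJ$ thus contributes at most $L\tr\bar Q/(\tau d)\le24L^2$ to $\sum_l\cJ_l''$.

\emph{Derivatives of $D$.}
Expanding $\E[(1+t\phi_l)(N+Y-tuz_l^T)^T(N+Y-tuz_l^T)]$ in powers of $t$ gives
\begin{align*}
D_l'&=\int\big(-N^T\Delta_l-\Delta_l^TN+\E[\phi_lY^TY]\big)\,d\pi,\\
D_l''&=2\int\big(Q_{uu}z_lz_l^T+z_lz_l^TQ_{uu}-z_lz_l^T\big)\,d\pi .
\end{align*}
Since $\sum_lz_lz_l^T$ is a projection and $\|Q_{uu}\|\le1$, we have $\sum_lD_l''\preceq4I$. We claim that
\begin{equation}\label{eq:qv}
\sum_l(D_l')^2\preceq CL^2k^2I .
\end{equation}
Fix a unit vector $w\in\R^d$. We bound the three parts of $D_l'w$ separately.

(a) The map $z\mapsto(Q(uz^T))w$ is a contraction into $\R^k$, so $\sum_l\|\Delta_lw\|^2\le k$. By Cauchy--Schwarz and~\eqref{eq:size},
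\[
\sum_l\Big\|\int N^T\Delta_lw\,d\pi\Big\|^2\le6k\int\sum_l\|\Delta_lw\|^2\,d\pi\le6k^2 .
\]

(b) Let $y=Nw\in\R^k$, which depends on $j$ and $\nu$, and let $H=\int Q_{yu}\,d\pi$. Then $\int\Delta_l^TNw\,d\pi=Hz_l$. Since $Q\succeq0$, Cauchy--Schwarz and~\eqref{eq:light} give, for $x\in\R^d$ and unit $z\in U'$,
\[
(x^THz)^2\le(z^T\bar Qz)\int x^TQ_{yy}x\,d\pi\le96L\tau\int x^TQ_{yy}x\,d\pi .
\]
Maximize over $z$, and then sum over $x$ in an orthonormal basis of $\R^d$. By Lemma~\ref{lem:regular}(iii), \eqref{eq:size} and $\tau^2d\le k$,
\[
\sum_l\|Hz_l\|^2\le96L\tau\int\tr Q_{yy}\,d\pi\le CL^2\tau^2d\int\|Nw\|^2\,d\pi\le CL^2k^2 .
\]
This step is the source of the exponent $3/2$.

(c) Let $f_1,\dots,f_k$ be the standard basis of $\R^k$. For $x\in\R^d$,
\[
x^T\E[\phi_lY^TY]\,w=\sum_{r=1}^k\big\langle f_rx^T,\ \cT(f_rw^T)\,G(uz_l^T)\big\rangle .
\]
Let $x$ run over an orthonormal basis, and regard the $r$-th summand as a matrix indexed by $(x,l)$. It is a compression of $\cT(f_rw^T)G$, so its Frobenius norm is at most $3L$ by Lemma~\ref{lem:stable}. The triangle inequality over $r$ and $\pi$ gives
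\[
\sum_l\Big\|\int\E[\phi_lY^TY]\,w\,d\pi\Big\|^2\le9L^2k^2 .
\]
Together, (a), (b) and (c) prove~\eqref{eq:qv}.

\emph{Conclusion.}
Let $K=e^{\ell D/k}/\tr e^{\ell D/k}$. Differentiate $\Psi$ twice, drop the negative squared term, and apply~\eqref{eq:logmean}. This gives
\[
\Psi_l''\le\frac1k\tr(KD_l'')+\frac\ell{k^2}\tr\big(K(D_l')^2\big).
\]
By~\eqref{eq:qv}, $\sum_l\Psi_l''\le CL^2\ell$. The last term of $\cJ$ contributes $-2\dim U'/(4\kappa d)\le-1/(8\kappa)$. Altogether,
\[
\sum_l\cJ_l''\le CL^2\ell-\frac1{8\kappa}<0
\]
if $c_1$ is small enough. This contradiction shows that $\|v\|^2=\kappa d$.
\end{proof}

\subsection{From a short transcript to a wrong answer}

We use the matrix Chernoff bound~\cite[Theorem~5.1.1]{T} in the following form. If $V_i$ are independent $d\times d$ random matrices with $0\preceq V_i\preceq\Lambda I$, then
\begin{equation}\label{eq:chernoff}
\E\Big\|\sum_iV_i\Big\|\le2\Big\|\sum_i\E V_i\Big\|+\Lambda\log d .
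\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\log d$ and $c_2=(10^{-7}c_1)^{1/2}$, and set
\[
\tau=\frac{c_2}{\sqrt{R\ell^3}},\qquad k=\lceil\tau^2d\rceil,\qquad\kappa=\frac{c_1}{\ell^3}.
\]
If the constant in the hypothesis is small enough, then $d$ is large and $\tau^2\ge\ell/\min\{n,d\}$. It follows that
\[
k\le2\tau^2d\le d,\qquad d\ell\le nk,\qquad1\le L=\log(1/\tau)\le\ell,\qquad\tau kd\ge\sqrt d .
\]
Suppose that a correct protocol uses $b\le n\tau kd/(16\ell)$ bits. We derive a contradiction, which proves the theorem because $\tau kd\ge\tau^3d^2$.

\emph{Choosing a transcript.}
Draw $M_1,\dots,M_n$ independently from $\gamma$ conditioned on $\|M_i\|\le3\sqrt d$. This event has probability at least $1/2$, so $\E M_i^TM_i\preceq2kI$. Run the protocol on the inputs $2^rM_i^TM_i/(9nd)$ for each $r=0,\dots,\lfloor\ell\rfloor$. Let $\Pi$ be the joint transcript, which takes at most $2^{2\ell b}$ values. By Jensen's inequality and~\eqref{eq:chernoff},
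\[
\E\Big\|\sum_i\E[M_i^TM_i\mid\Pi]\Big\|\le4nk+9d\ell\le13nk .
\]
This norm exceeds $39nk$ with probability at most $1/3$. The values of $\Pi$ with probability below $2^{-2\ell b}/3$ also have total probability at most $1/3$. Fix a value that avoids both events. It corresponds to a product $S_1\times\dots\times S_n$ of subsets of $\{\|M\|\le3\sqrt d\}$. Writing $\bar A_i=\E_\gamma[M^TM\mid S_i]$, we have
\[
\sum_i\bar A_i\preceq39nkI,\qquad\sum_i\log\frac1{\gamma(S_i)}\le2\ell b+2+n\le n\left(\frac{\tau kd}8+2\right).
\]
Call node $i$ \emph{quiet} if $\gamma(S_i)\ge4e^{-\tau kd}$. By Markov's inequality, there are $n'\ge n/2$ quiet nodes. Let $U$ be the orthogonal complement of the outputs of all the runs. Then $\dim U\ge d/2$.

\emph{Controlling the centers.}
Let $K\succeq0$ have trace one, and let $i$ be quiet. By Markov's inequality and inner regularity, there is a compact set $S_{i,K}\subseteq S_i$, of measure at least $\gamma(S_i)/4$, on which $\langle K,M^TM\rangle\le2\langle K,\bar A_i\rangle$. Apply Lemma~\ref{lem:regular} to it, obtaining $a_{i,K}$, $T_{i,K}$, $u_{i,K}$ and $\tilde S_{i,K}$. The function $M\mapsto\langle K,M^TM\rangle$ is convex, so
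\[
H_K:=\sum_{i\text{ quiet}}a_{i,K}^Ta_{i,K}\qquad\text{satisfies}\qquad\langle K,H_K\rangle\le78nk .
\]
Consequently, some finite convex combination satisfies $\sum_K\beta_KH_K\preceq79nkI$. Otherwise, a hyperplane would separate the convex hull of the $H_K$ from $\{H:H\preceq79nkI\}$. Its normal $K$ would be positive semidefinite, and after scaling it to trace one we would get $\langle K,H_K\rangle\ge79nk$.

\emph{Choosing the input.}
Apply Proposition~\ref{prop:plant} to the indices $(i,K)$, with weights $\beta_K/n'$. We obtain $v\in U$ and measures $\omega_{i,K}$. The numbers $m_i=n'\sum_K|\omega_{i,K}|$ lie in $[0,1]$ and average at least $5/8$ over the quiet nodes. So at least $n'/4\ge n/8$ nodes have $m_i\ge1/2$. Call these nodes \emph{active}.

We now sample independently for each node. For active $i$, draw $(K,X)$ from the probability measure $(n'/m_i)\,\omega_{i,K}(dX)$, and put
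\[
M_i=a_{i,K}+T_{i,K}^{-1}X,\qquad y_i=T_{i,K}^{-1}u_{i,K}.
\]
For all other $i$, draw $M_i$ from $\gamma(\cdot\mid S_i)$ and put $y_i=0$. In both cases $M_i\in S_i$, and $Z_i:=M_i-y_iv^T$ has norm at most $4\sqrt d$. For active $i$, Lemma~\ref{lem:regular}(i) gives
\[
Z_i^TZ_i\preceq2\,a_{i,K}^Ta_{i,K}+2\,(X-u_{i,K}v^T)^T(X-u_{i,K}v^T).
\]
An active node draws $K$ with probability at most $2\beta_K$, and $n'/m_i\le2n$. Hence
\[
\sum_i\E Z_i^TZ_i\preceq(4\cdot79+4\cdot6+39)\,nkI=379\,nkI .
\]
By~\eqref{eq:chernoff} and $d\ell\le nk$, some outcome has $\|\sum_iZ_i^TZ_i\|\le\sigma^2:=800nk$. Fix this outcome.

\emph{The protocol fails.}
The stacked matrix is $M=yv^T+Z$, where $\|Z\|\le\sigma$ and $\|y\|^2\ge n/(8e^2)\ge n/60$. Therefore
\[
\frac{\|yv^T\|^2}{\sigma^2}\ge\frac{\kappa d}{48000\,k}\ge\frac{\kappa}{10^5\tau^2}=100R .
\]
It follows that $\sigma_2(M)\le\sigma$ and $\sigma_1(M)\ge0.9\|yv^T\|\ge9\sqrt R\,\sigma$. Also $c\kappa\le\sigma_1(M)^2/(9nd)\le1$. Since $d$ is large, the input of one of the runs has $\lambda_1\in[1,2]$ and is thus $R$-admissible.

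Every $M_i$ lies in $S_i$, so this run has the transcript fixed above, and its output $\hat x$ is orthogonal to $v$. Then
\[
\sigma_1(M)\,|\langle\hat x,v_1\rangle|\le\|M\hat x\|=\|Z\hat x\|\le\sigma .
\]
So $|\langle\hat x,v_1\rangle|\le1/9$, which contradicts accuracy $1$.
\end{proof}

\end{document}
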